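\documentclass[letterpaper,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath, amssymb, cite}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Shared Queues in Principal-Agent Communication:\\ When Diversity Can Override Misalignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A principal sends tasks to $n$ agents who share a queue, and each agent serves the task he likes best. Arrivals are Poisson, service is exponential, and the agents' interests in a task have an arbitrary joint law with continuous marginals. We prove that a single team priority yields an explicit exponential bound on the delay of each task, at every load. For symmetric agents this priority is the largest individual interest, and it determines mean delay up to factors depending only on $n$. In that case a principal who knows nothing about interests comes within a factor of four, task by task, of routing to the most interested agent. For exchangeable Gaussian interests and equal speeds, the team is as well aligned in heavy traffic as one agent holding the average of its members' interests. Finally, for equal speeds and independent uniform importance and interests, we find the optimal cost of memoryless allocation at load $1-\eps$. It has order $\eps^{-1}$ for uninformed routing and $\eps^{-2/(n+1)}$ for informed routing. When an uninformed principal chooses how many random agents receive each task, it is $\eps^{-\beta_n}$ up to a logarithm, where $\beta_n\sim 2/\log_2 n$ is explicit.
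\end{abstract}

\begin{IEEEkeywords}
Information overload, principal-agent problem, priority queues, redundancy, heavy traffic
\end{IEEEkeywords}

\section{Introduction}
A message to a busy person takes effect only when that person gets around to it. Because people choose what to do next, the timing of their responses is commonly described by a priority queue \cite{Barabasi}. The priorities belong to the receiver, and they need not reflect what matters to the sender.

Sharma, Jagannathan, and Varshney \cite{SJV} formulated this conflict as a principal-agent problem. The principal pays the importance-weighted sojourn time of her tasks, while each agent orders his queue by interests that she may not know. For one Gaussian agent, they showed that the cost is governed by a correlation coefficient and that discipline can make up for misalignment. For several agents whose speeds depend on their interests, they found that diversity helps a principal who can observe it. Throughout their work, each task goes to one agent.

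Consider, however, a support mailbox read by a whole team, or an email addressed to three colleagues. The task is done by whoever reaches it first, so it should wait long only if every recipient finds it dull. This suggests that the principal can profit from diversity without observing it. To test the idea, one has to analyze a queue whose servers disagree about priorities. The classical method does not apply. It rests on the fact that high-priority tasks are unaffected by low-priority ones. Here, a task that one agent ranks low can occupy a second agent, and so change the workload at the top of the first agent's list.

\subsection{Principal-agent communication through a shared queue}
We analyze this system for Poisson arrivals, exponential service, and interest vectors that are i.i.d.\ across tasks with continuous marginals. Our main result is that the conflicting priorities can be summarized by one number per task. When all agents see all tasks, this number gives an explicit exponential bound on delay, for arbitrary speeds and arbitrary dependence among interests (Proposition~\ref{prop:general}). It locates the backlog in heavy traffic and identifies which tasks are completed under overload. For symmetric agents, the number is the quantile of the largest interest, and the bound on mean delay has a matching converse (Proposition~\ref{prop:sym}).

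We then return to the two effects studied in \cite{SJV}. On misalignment, we show that a symmetric Gaussian team in heavy traffic performs as if its members had averaged their interests (Proposition~\ref{prop:gauss}). This is a queuing counterpart of Condorcet's jury theorem. On information asymmetry, we compute optimal heavy-traffic exponents with and without knowledge of the interests, for memoryless rules and independent uniform variables (Proposition~\ref{prop:lists}).

Dobakhshari, Varshney, and Gupta \cite{DVG} continued \cite{SJV} by designing payments that select and motivate a single agent. Oliveira and Vazquez \cite{OV} studied two priority lists coupled by a task that needs both agents at once. The queuing models closest to ours are redundancy systems with independent exponential copies. Under first-come first-served service, these have a product-form law \cite{Gardner} and exhibit state-space collapse \cite{CBL}. Priority by number of copies has been analyzed for nested systems \cite{GHHR}. Stability is known for symmetric systems under processor sharing and random order, and an asymmetric priority rule can be unstable below capacity \cite{Anton,Survey}. We know of no earlier delay bounds for general conflicting priorities.

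Our method studies the service opportunities that an agent leaves unused. One extra task changes their number by at most one, however the agents rank tasks. This gives a concentration inequality that does not deteriorate with the length of the past. It then suffices to control mean idle rates, which we do by flow balance together with symmetry or a fixed-point argument.

\section{System Model and Notation}
\label{sec:model}
Time is continuous. Tasks arrive as a Poisson process of rate $\lambda$ and carry i.i.d.\ marks $(X,Y)$. Here $X$ is the importance to the principal and $Y=(Y_1,\dots,Y_n)$ lists the agents' interests. Only the order of each agent's interests matters, so we take $Y_i\in(0,1]$ for a task addressed to agent $i$, and record $Y_i=0$ otherwise. Each task has at least one recipient, and no $Y_i$ has an atom in $(0,1]$. The joint law is otherwise arbitrary.

Agent $i$ has \emph{service opportunities} at the points of an independent Poisson process of rate $\mu_i$. At each one, he removes the waiting task with the largest positive $Y_i$. If there is none, the opportunity is \emph{unused}. Ties have probability zero and are broken by arrival time. Equivalently, agents use preemptive priority with independent exponential service times, and a task disappears from all lists once someone completes it. With one recipient per task, this is the continuous-time form of the priority-variation model of \cite{SJV}.

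The system starts empty, and $D$ denotes the sojourn time of a task. Tail bounds on $D$ hold for every arrival time. Means refer to steady state, which is the monotone limit as the arrival time grows (Appendix~\ref{app:lemmas}). As in \cite{SJV}, the principal's cost is $C=\E[XD]$.

Write $M=\sum_i\mu_i$ and $\eps=1-\lambda/M$. For $u\in[0,1]$, define
\begin{equation}
a(u)=\eps+(1-\eps)u,\qquad
\kappa(u)=\frac1n\Big(\sqrt M-\sqrt{\lambda(1-u)}\Big)_+^2 .
\end{equation}
Thus $a(u)$ is the fraction of capacity left over when a fraction $u$ of the tasks is ignored. When $a(u)\ge0$,
\begin{equation}
\label{eq:kappa}
\kappa(u)=\frac Mn\Big(1-\sqrt{1-a(u)}\Big)^2\ge\frac{M a(u)^2}{4n}.
\end{equation}

We use the standard formula for one preemptive exponential server of rate $\mu$ \cite{Kleinrock}. A task outranked by traffic of rate $\lambda_+<\mu$ has mean sojourn time
\begin{equation}
\label{eq:single}
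\mu/(\mu-\lambda_+)^2 .
\end{equation}
For a single agent of rate $M$ and a task at priority quantile $u$, this equals $1/(Ma(u)^2)$.

\section{Shared-queue principal-agent communication}

\subsection{Arbitrary agents}
We first let the agents differ in speed and in the law of their interests.

\begin{prop}
\label{prop:general}
Suppose every task is addressed to all agents. For any $\lambda$, any $\mu_1,\dots,\mu_n$, and any joint law of $Y$ with continuous marginals, there are nondecreasing functions $g_1,\dots,g_n$ with values in $[0,1]$ such that the team priority
\[
U=\max_i g_i(Y_i)
\]
satisfies $\Prob(U<u)\le u$ for all $u\in[0,1]$ and, almost surely,
\begin{equation}
\label{eq:tail}
\Prob(D>t\mid X,Y)\le e^{-\kappa(U)t},\qquad t\ge0 .
\end{equation}
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:general}.
\end{IEEEproof}

The functions $g_i$ depend on the rates and on the law of $Y$, but the form of the bound does not. For $\lambda<M$ it gives $\E[D\mid X,Y]\le 4n/(Ma(U)^2)$, which is the single-agent formula multiplied by $4n$.

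\begin{cor}
\label{cor:box}
Under the assumptions of Proposition~\ref{prop:general}:
\begin{itemize}
\item[(a)] If $\lambda<M$, the mean number of tasks present is $(1-\eps)/\eps$. The mean number with $U\ge u$ is at most $8n/a(u)$.
\item[(b)] If $\lambda>M$, there is a box $\{Y_i\le\theta_i\text{ for all }i\}$ of probability $1-M/\lambda$ such that almost every task outside it is completed, while tasks inside it are completed at long-run rate zero.
\end{itemize}
\end{cor}
\begin{IEEEproof}
See Appendix~\ref{app:general}.
\end{IEEEproof}

Part (a) is a state-space collapse. As $\eps\to0$, all but a fraction $O(n/K)$ of the mean backlog lies in a box of probability at most $K\eps$, which consists of tasks that every agent ranks below his own threshold. Part (b) says that an overloaded team neglects exactly such a box.

\subsection{Symmetric agents}
Call the system \emph{symmetric} if all $\mu_i$ are equal and the law of $Y$ is invariant under a transitive group of permutations of the agents. Exchangeable interests are the main example. Tasks may now be addressed to subsets of the team. Let
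\[
Z=\max_i Y_i,\qquad m(z)=\Prob(Z\le z).
\]

\begin{prop}
\label{prop:sym}
In a symmetric system, \eqref{eq:tail} holds with the uniform random variable $U=m(Z)$. If $\lambda<M$, then almost surely
\begin{equation}
\label{eq:twosided}
\frac{c_n}{Ma(U)^2}\le \E[D\mid X,Y]\le\frac{4n}{Ma(U)^2},
\end{equation}
where $c_n\in(0,1)$ depends only on $n$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:sym}.
\end{IEEEproof}

We make three observations.
\begin{itemize}
\item Up to constants, the team has the mean delays of one agent whose interest is $\max_iY_i$. In particular, symmetric priorities keep the mean backlog finite for all $\lambda<M$, unlike the asymmetric example in \cite{Anton}.
\item Suppose the principal could see $Y$ and routed each task to the most interested agent, breaking ties uniformly. By \eqref{eq:single}, the mean delay would be $n/(Ma(U)^2)$. Hence \emph{sharing, which needs no knowledge of interests, is within a factor of four of this informed rule}, for every task, load, and team size.
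\item The exponent $\kappa$ cannot be improved over the class of symmetric systems. With one recipient per task, $D$ dominates the busy period of an $M/M/1$ queue with rates $\lambda(1-U)/n$ and $M/n$, whose decay rate is exactly $\kappa(U)$.
\end{itemize}

\section{Effect of diversity on alignment}
Let $X,Y_1,\dots,Y_n$ be jointly Gaussian with zero means and unit variances, and let
\[
\operatorname{corr}(X,Y_i)=\rho,\qquad \operatorname{corr}(Y_i,Y_j)=r\quad(i\ne j).
\]
Applying the Gaussian distribution function $\Phi$ to the interests puts them in the form of Section~\ref{sec:model}. Assume that the average interest $\bar Y$ has positive variance $v=r+(1-r)/n$.

A perfectly aligned agent of rate $M$ has cost
\[
C^*=\int_0^1\frac{\Phi^{-1}(u)}{Ma(u)^2}\,du<0 .
\]
A single agent with alignment $\rho$ has cost $\rho C^*$, by the argument of \cite{SJV}. The ratio $C/C^*$ therefore measures the alignment of a team.

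\begin{prop}
\label{prop:gauss}
In this Gaussian model, let the agents have equal speeds and let every task be addressed to all of them. For fixed $n,\rho,r$,
\[
\lim_{\eps\downarrow0}\frac{C}{C^*}=\rho_n:=\frac{\rho}{\sqrt{r+(1-r)/n}}=\operatorname{corr}(X,\bar Y).
\]
If $\rho>0$, every non-idling scheduler that observes all interests, but not the importances, has cost at least $\rho_nC^*$ at every $\eps\in(0,1)$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:gauss}.
\end{IEEEproof}

For $\rho>0$, then, agents who follow their own tastes and never confer do asymptotically as well as a planner who knows all their interests.

\subsubsection*{Example}
Suppose the interests are conditionally independent given $X$, so that $r=\rho^2$. Ten agents with $\rho=0.3$ have $\rho_n\approx0.71$, and $\rho_n\to1$ as $n\to\infty$ whenever $\rho>0$. In this sense \emph{diversity can override misalignment}. The sign matters: for $\rho<0$, sharing amplifies the opposition.

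A similar effect appears under overload, with no heavy-traffic limit. Fix $\lambda/M>1$ and $\rho\in(0,1)$. By Proposition~\ref{prop:sym} and the proof of Corollary~\ref{cor:box}(b), the team completes the top $M/\lambda$ fraction of tasks as ranked by
\[
Z=\rho X+\sqrt{1-\rho^2}\,\max_i\xi_i ,
\]
where the $\xi_i$ are independent standard Gaussians. As $n\to\infty$, $\max_i\xi_i$ minus its median tends to zero in probability. The completed tasks therefore approach the top $M/\lambda$ fraction by importance.

Diversity also reduces the need for discipline. As in \cite{SJV}, let agent $i$ rank tasks by $\gamma X+(1-\gamma)Y_i$, and take $\rho=r=0$. Proposition~\ref{prop:gauss}, applied to these scores, gives the limiting alignment $\gamma/\sqrt{\gamma^2+(1-\gamma)^2/n}$. The relative weight $\gamma/(1-\gamma)$ needed for a given alignment falls by a factor $\sqrt n$.

\section{Principal's role: Choosing recipients}
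The principal knows $X$ and can use it when addressing a task. To isolate the value of information, let the agents have equal speeds and no alignment at all: $X$ and the $n$ interests are independent and uniform on $[0,1]$. Following \cite{SJV}, we consider memoryless rules, which may be randomized and may depend on the load. We compare three classes.
\begin{itemize}
\item \emph{Uninformed routing}: she picks one recipient using $X$.
\item \emph{Uninformed sharing}: she picks a number $k\in\{1,\dots,n\}$ using $X$, and the task goes to $k$ agents chosen uniformly at random.
\item \emph{Informed routing}: she picks one recipient using $X$ and all $n$ interests.
\end{itemize}
Let $C_{\rm route}$, $C_{\rm share}$, and $C_{\rm informed}$ be the infimal costs in these classes. Define
\begin{equation}
\label{eq:phi}
\phi(x)=\min_{j\in\{0,1,2,\dots\}}\Big(\frac j2+\frac{x}{2^j}\Big),\qquad \beta_n=\frac1{\phi(n)} .
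\end{equation}

\begin{prop}
\label{prop:lists}
In this independent uniform model, take $M=1$. As $\eps\downarrow0$, with implied constants depending only on $n$,
\[
C_{\rm route}\asymp\eps^{-1},\qquad
\eps^{-\beta_n}\lesssim C_{\rm share}\lesssim\eps^{-\beta_n}\log\frac1\eps,\qquad
C_{\rm informed}\asymp\eps^{-2/(n+1)} .
\]
The upper bound for sharing is attained by using the least $k\ge1$ for which $X\le\eps^{\,1-\phi(k)/\phi(n)}$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:lists}.
\end{IEEEproof}

When $n$ is a power of two, $\beta_n=2/(2+\log_2n)$. Some values of the three exponents follow. For comparison, a perfectly aligned team has cost of order $\log(1/\eps)$.
\begin{center}
\begin{tabular}{l|ccccc}
$n$ & $1$ & $2$ & $3$ & $4$ & $8$\\ \hline
Uninformed routing & $1$ & $1$ & $1$ & $1$ & $1$\\
Uninformed sharing & $1$ & $2/3$ & $4/7$ & $1/2$ & $2/5$\\
Informed routing & $1$ & $2/3$ & $1/2$ & $2/5$ & $2/9$
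\end{tabular}
\end{center}
The length of the recipient list thus acts as a priority label, although no agent pays attention to it. With two agents, it recovers the exponent of informed routing. With more agents, information has an exact price: $2^j$ agents under uninformed sharing give the same exponent as $j+1$ agents under informed routing.

\section{Conclusion}
For Markovian shared queues, we bounded delay in terms of a single team priority, and showed that the bound on the mean is tight up to constants for symmetric teams. This gave the limiting alignment of a symmetric Gaussian team, and the value of knowing the agents' interests in the independent uniform model.

Several questions remain open. The functions $g_i$ are not explicit for unequal agents, and we have not determined the heavy-traffic constant in \eqref{eq:twosided}. The lower bounds of Proposition~\ref{prop:lists} do not cover state-dependent rules or shared lists that favor particular agents. Our coupling also requires that service rates do not depend on the task.

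\appendices
\section{Three lemmas}
\label{app:lemmas}
The \emph{input} is the Poisson process of marked arrivals and labeled opportunities. The \emph{pool} is the set of tasks present. Our first lemma is the second-class-particle coupling familiar from interacting particle systems \cite{Liggett}.

\begin{lem}
\label{lem:couple}
Fix a finite input, an agent, and a time interval. Let $W$ be the number of his unused opportunities in that interval. Adding a task to the input, at any time, weakly enlarges all later pools and changes $W$ by $0$ or $-1$. Adding an opportunity of any agent weakly shrinks all later pools and changes $W$ by $0$ or $+1$.
\end{lem}
\begin{IEEEproof}
Run the pools $P$ and $P\cup\{z\}$ on the same input. Arrivals preserve this relation. Consider an opportunity. If the larger system does not remove $z$, both systems do the same thing. If it removes $z$ while the smaller removes $z'$, the pools again differ by one task, now $z'$. If it removes $z$ while the smaller removes nothing, the pools agree from then on. So the larger system has the same unused opportunities as the smaller, except that it may lose one.

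An added opportunity is either unused, in which case nothing else changes, or it removes one task, in which case the preceding argument applies.
\end{IEEEproof}

By Lemma~\ref{lem:couple}, starting empty at an earlier time enlarges the present pool. We define the steady-state pool as the increasing limit, following Loynes \cite{Loynes}. For $\lambda<M$, the bound \eqref{eq:tail} will show that it has finite mean size in both settings that we consider.

By the Mecke equation \cite[Thm.~4.1]{LP}, a typical task can be treated as an extra point added to the Poisson input. Until this tagged task is removed, the other tasks evolve as they would without it.

The next lemma is in the spirit of concentration bounds for Poisson functionals with bounded differences \cite{Wu}. It compares $W$ with its mean under a more heavily loaded input, and so involves no constant depending on the time horizon. For $s>0$, let $\Prob'$ and $\E'$ refer to the input with rates
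\[
\lambda'=\lambda\,\frac{e^s-1}{s},\qquad \mu_i'=\mu_i\,\frac{1-e^{-s}}{s},
\]
and the same law of marks.

\begin{lem}
\label{lem:exp}
For $W$ as in Lemma~\ref{lem:couple}, with a bounded interval, $\E[e^{-sW}]\le e^{-s\E'[W]}$.
\end{lem}
\begin{IEEEproof}
Let $\nu$ and $\nu'$ be the finite intensity measures of the two inputs up to the end of the interval. Let $\eta_b$ and $\eta'_b$ be Poisson processes with intensities $b\nu$ and $b\nu'$. Write $\Delta_xf(\omega)=f(\omega+\delta_x)-f(\omega)$. If $f$ grows at most linearly in the number of points, termwise differentiation of the Poisson series gives
\begin{equation}
\label{eq:russo}
\frac{d}{db}\E f(\eta_b)=\int\E\,\Delta_xf(\eta_b)\,\nu(dx),
\end{equation}
and likewise for $\eta'_b$; see \cite[Ch.~19]{LP}. For $b\in[0,1]$, set
\[
G_b(\omega)=\E\, W(\omega+\eta'_{1-b}),\qquad h(b)=\E\, e^{-sG_b(\eta_b)} .
\]
Then $h(0)=e^{-s\E'[W]}$ and $h(1)=\E[e^{-sW}]$. We have $G_b\ge0$ and $|\Delta_xG_b|\le1$, so we may apply \eqref{eq:russo} to both occurrences of $b$:
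\[
h'(b)=\E\Big[e^{-sG_b}\Big(\int(e^{-s\Delta_xG_b}-1)\,\nu(dx)+s\int\Delta_xG_b\,\nu'(dx)\Big)\Big].
\]
If $x$ is an opportunity, Lemma~\ref{lem:couple} gives $\Delta_xG_b=d\in[0,1]$. The combined integrand with respect to $\nu$ is then $e^{-sd}-1+d(1-e^{-s})$. If $x$ is a task, $\Delta_xG_b=-d$ with $d\in[0,1]$, and the integrand is $e^{sd}-1-d(e^s-1)$. Both expressions are convex in $d$ and vanish at $0$ and $1$, so both are nonpositive. Hence $h(1)\le h(0)$.
\end{IEEEproof}

For $\theta\in[0,1]^n$, let $B_\theta=\{y: y_i\le\theta_i\text{ for all }i\}$. The \emph{$\theta$-system} uses the same input, but replaces $Y_i$ by $0$ whenever $Y_i\le\theta_i$ and discards the tasks in $B_\theta$. Lemmas~\ref{lem:couple} and \ref{lem:exp} apply to it. Define
\[
\iota_i(\theta)=\lim_{t\to\infty}\mu_i'\,\Prob'(\text{the $\theta$-system has no task for agent $i$ at time $t$}).
\]
The probability is nonincreasing in $t$, so the limit exists. It is the long-run mean rate of unused opportunities of agent $i$ under $\Prob'$.

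\begin{lem}
\label{lem:box}
For every $s>0$ and $\theta\in[0,1]^n$, a task with $Y_i>\theta_i$ satisfies, in the original system,
\begin{equation}
\label{eq:iotatail}
\Prob(D>t\mid X,Y)\le e^{-s\iota_i(\theta)t}.
\end{equation}
Moreover,
\begin{equation}
\label{eq:balance}
s\sum_i\iota_i(\theta)\ge M(1-e^{-s})-\lambda\,\Prob(Y\notin B_\theta)\,(e^s-1).
\end{equation}
If each $Y_i$ is uniform on $(0,1)$, then each $\iota_i$ is continuous on $[0,1]^n$.
\end{lem}
\begin{IEEEproof}
Let $P$ and $P^\theta$ be the pools of the original system and the $\theta$-system, without the tagged task. We claim that every task of $P$ outside $B_\theta$ belongs to $P^\theta$. Arrivals preserve this. Suppose agent $j$ removes $z$ from $P^\theta$, and $z\in P$. Any task of $P$ that he prefers to $z$ has $Y_j>\theta_j$, so it would be in $P^\theta$, contradicting his choice. Thus he also removes $z$ from $P$, and the claim is preserved.

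Let $W$ count the unused opportunities of agent $i$ in the $\theta$-system during the $t$ time units after the tagged arrival. At any such opportunity, $P$ has no task with $Y_i>\theta_i$. The tagged task is therefore removed then, if not earlier. So $\Prob(D>t\mid X,Y)\le\Prob(W=0)\le\E[e^{-sW}]$. Since $\E'[W]\ge\iota_i(\theta)t$, Lemma~\ref{lem:exp} gives \eqref{eq:iotatail}.

In $[0,T]$, the $\theta$-system uses at most as many opportunities as it admits tasks. Taking $\E'$, dividing by $T$, and letting $T\to\infty$ gives \eqref{eq:balance}.

The $\theta$-system and the $\tilde\theta$-system assign different marks only to tasks with some $Y_j$ between $\theta_j$ and $\tilde\theta_j$. Changing one mark amounts to a deletion and an insertion, so it changes the count of unused opportunities by at most one. With uniform marginals, it follows that $|\iota_i(\theta)-\iota_i(\tilde\theta)|\le\lambda'\sum_j|\theta_j-\tilde\theta_j|$.
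\end{IEEEproof}

Put $u_*=(1-M/\lambda)_+$. For $u\in(u_*,1)$, we will choose $s>0$ by $e^{2s}=M/(\lambda(1-u))$. This choice gives
\begin{equation}
\label{eq:opt}
M(1-e^{-s})-\lambda(1-u)(e^s-1)=n\kappa(u).
\end{equation}

\section{Proof of Proposition~\ref{prop:general} and Corollary~\ref{cor:box}}
\label{app:general}
Replacing each $Y_i$ by its quantile, we may assume uniform marginals. Fix $u\in(u_*,1)$, choose $s$ as in \eqref{eq:opt}, and put $\tau=\kappa(u)/s$. We look for thresholds that balance the idle rates, much as cutoffs clear a matching market \cite{AL}. By Lemma~\ref{lem:box} and Brouwer's theorem, the map
\[
\theta\mapsto\Big(\min\big\{1,\max\{0,\theta_i+\tau-\iota_i(\theta)\}\big\}\Big)_{i=1}^n
\]
has a fixed point $\theta=\theta(u)$ in $[0,1]^n$. At this point,
\begin{equation}
\label{eq:fixed}
\theta_i<1\ \Rightarrow\ \iota_i(\theta)\ge\tau,\qquad\qquad
\theta_i>0\ \Rightarrow\ \iota_i(\theta)\le\tau .
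\end{equation}

We claim that $\Prob(Y\in B_{\theta(u)})\le u$. If some $\theta_i=0$, the probability is zero. Otherwise \eqref{eq:fixed} gives $s\sum_i\iota_i\le n\kappa(u)$. Comparing \eqref{eq:balance} with \eqref{eq:opt} then gives $\Prob(Y\notin B_{\theta(u)})\ge1-u$, as claimed.

A task outside $B_{\theta(u)}$ has $Y_i>\theta_i$ for some $i$, and then $\theta_i<1$. By \eqref{eq:fixed} and \eqref{eq:iotatail}, it satisfies $\Prob(D>t\mid X,Y)\le e^{-\kappa(u)t}$.

Now define the nondecreasing functions
\[
g_i(y)=\sup\{u\in(u_*,1):\theta_i(u)<y\},\qquad\sup\emptyset=u_* .
\]
We have $U\ge u_*$. For $u\in(u_*,1)$, the event $U<u$ implies $Y\in B_{\theta(u)}$. Hence $\Prob(U<u)\le u$ for $u<1$, and for $u=1$ trivially. If $U>u_*$, there are values $u_k\to U$ with $Y\notin B_{\theta(u_k)}$, and \eqref{eq:tail} follows from the continuity of $\kappa$. The remaining case $U=u_*$ has probability zero when $\lambda<M$. When $\lambda\ge M$ it is trivial, since $\kappa(u_*)=0$. This proves Proposition~\ref{prop:general}.

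For Corollary~\ref{cor:box}(a), every opportunity is used when the pool is nonempty, so the pool size is an $M/M/1$ queue with mean $(1-\eps)/\eps$. The variable $U$ stochastically dominates a uniform one. Little's law and \eqref{eq:kappa} bound the mean number of tasks with $U\ge u$ by
\[
4n(1-\eps)\,\E\big[a(\max\{U,u\})^{-2}\big]
\le4n(1-\eps)\Big(\frac{u}{a(u)^2}+\int_u^1\frac{dw}{a(w)^2}\Big)\le\frac{8n}{a(u)} .
\]

For (b), we have $\Prob(U>u_*)\ge1-u_*=M/\lambda$. Tasks with $U>u_*$ obey \eqref{eq:tail} with a positive exponent, uniformly in their arrival time. They are therefore all completed, and their long-run mean completion rate is $\lambda\Prob(U>u_*)\ge M$. The total rate is at most $M$. So equality holds, and the other tasks are completed at rate zero. Since the $g_i$ are monotone and the marginals are continuous, $\{U\le u_*\}$ is a box up to a null set.

\section{Proof of Proposition~\ref{prop:sym}}
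\label{app:sym}
The function $m$ is continuous with $m(0)=0$, so $U=m(Z)$ is uniform. Take $\theta=(z,\dots,z)$ with $u=m(z)\in(u_*,1)$, and choose $s$ as in \eqref{eq:opt}. By symmetry the $\iota_i(\theta)$ are equal, so \eqref{eq:balance} gives $s\iota_i(\theta)\ge\kappa(u)$. By \eqref{eq:iotatail}, every task with $Z>z$ has tail at most $e^{-\kappa(m(z))t}$. Letting $z\uparrow Z$ proves \eqref{eq:tail}. Integrating and using \eqref{eq:kappa} gives the upper bound in \eqref{eq:twosided}.

For the lower bound, rescale time so that $M=1$ and work in steady state. Fix $z$ and write $\alpha=a(m(z))$. We show that every task with $Z\le z$ has mean delay at least $c_n/\alpha^2$. If $\alpha>1/2$, this holds with constant $1/4$, because a task must wait for the next opportunity. So assume $\alpha\le1/2$.

Call an opportunity of agent $i$ \emph{clear} if the pool, without the tagged task, has no task with $Y_i>z$. Let $\pi(t)$ be the probability that agent $i$ has no clear opportunity in $(0,t]$. By symmetry it does not depend on $i$.

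A task with $Z>z$ has $Y_i>z$ for some $i$, and leaves no later than the first clear opportunity of that agent. Its tail is thus at most $\min\{\pi(t),e^{-\alpha^2t/(4n)}\}$. For $t\ge T$, bound this minimum by $\sqrt{\pi(T)}\,e^{-\alpha^2t/(8n)}$. Its mean delay is then at most $T+8n\sqrt{\pi(T)}/\alpha^2$, for every $T>0$.

Tasks with $Z>z$ arrive at rate $1-\alpha$, and at most one leaves per opportunity. Comparison with an $M/M/1$ queue shows that their mean number is at least $(1-\alpha)/\alpha\ge1/(2\alpha)$. Tasks with $a(U)\in dw$ arrive at rate $dw$. Apply Little's law, using the bound just obtained for $w\le16n\alpha$ and the upper bound in \eqref{eq:twosided} for larger $w$:
\[
\frac1{2\alpha}\le16n\alpha\Big(T+\frac{8n\sqrt{\pi(T)}}{\alpha^2}\Big)+\int_{16n\alpha}^\infty\frac{4n}{w^2}\,dw .
\]
The integral equals $1/(4\alpha)$. Taking $T=1/(128n\alpha^2)$ yields $\pi(T)\ge(1024n^2)^{-2}$.

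By Lemma~\ref{lem:couple}, the event that agent $i$ has no clear opportunity in $(0,T]$ is increasing in the tasks and decreasing in the opportunities. The Harris--FKG inequality for Poisson processes states that events which are increasing on one part of the space and decreasing on its complement are positively correlated \cite[Thm.~20.4]{LP}. So with probability at least $\pi(T)^n$, no agent has a clear opportunity in $(0,T]$. A task with $Z\le z$ can be removed only at a clear opportunity. Its mean delay is therefore at least $T\pi(T)^n\ge c_n/\alpha^2$, with $c_n=(1024n^2)^{-2n}/(128n)$. Taking $z=Z$ completes the proof.

\section{Proof of Proposition~\ref{prop:gauss}}
\label{app:gauss}
Take $M=1$, and let $G=\bar Y/\sqrt v$, a standard Gaussian variable. Since $X-\rho_nG$ is uncorrelated with every $Y_i$, we have $\E[X\mid Y]=\rho_nG$. Any scheduler that does not observe importances thus has cost
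\[
C=\rho_n\E[GD].
\]
All non-idling schedulers have the same total number of tasks. Serving the largest $G$ first minimizes the number of tasks above every level of $G$. By Little's law, $\E[GD]\ge C^*$, which proves the second assertion. It remains to show that $\E[GD]/C^*\to1$ for the shared queue.

Let $L=\sqrt{2\log(1/\eps)}$. For $u\in(0,1)$,
\[
-\Phi^{-1}(u)\le\sqrt{2\log(1/u)}\le L+\frac{(\log(\eps/u))_+}{L}.
\]
Also $\int_0^1a(u)^{-2}du=1/\eps$, $a(u)\ge\eps$, and $\int_0^\eps\log(\eps/u)\,du=\eps$. Therefore
\begin{equation}
\label{eq:cstar}
\E[GD]\ge C^*\ge-\frac{L+1/L}{\eps}.
\end{equation}

For the reverse bound, work on the Gaussian scale and let $H=(Z-1)/\sqrt v$. The average $\bar Y$ is independent of the differences $Y_i-\bar Y$. With $c=\Prob(\max_i(Y_i-\bar Y)\le1)>0$, we get $m(z)\ge c\,\Prob(\bar Y\le z-1)$, that is,
\[
U\ge c\,\Phi(H).
\]
Fix $\delta\in(0,1)$ and put $\ell=(1-\delta)L$. Since $\bar Y\le Z$,
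\begin{equation}
\label{eq:G}
G\le v^{-1/2}-\ell+(H+\ell)_+ .
\end{equation}
Proposition~\ref{prop:sym} gives $\E[D\mid Y]\le4n/U^2$. On $\{-\ell<H\le0\}$ we have $U\ge c\,\Phi(-\ell)=\eps^{(1-\delta)^2+o(1)}$, which exceeds $\eps^{1-\delta}$ for small $\eps$. On $\{H>0\}$ we have $U\ge c/2$. As $U$ is uniform,
\[
\E[(H+\ell)_+D]\le4nL\,\eps^{-(1-\delta)}+\frac{16n}{c^2}\big(L+\E[H_+]\big)=o(1/\eps).
\]
Since $\E[D]=1/\eps$, \eqref{eq:G} gives $\E[GD]\le-(1-\delta-o(1))L/\eps$. Combine this with \eqref{eq:cstar} and let $\delta\downarrow0$. Both $\E[GD]$ and $C^*$ are asymptotic to $-L/\eps$.

\section{Proof of Proposition~\ref{prop:lists}}
\label{app:lists}
Here $Y_1,\dots,Y_n$ denote the interests before addressing, and $Z$ is the largest interest among the recipients. Write $A(z)=\eps+(1-\eps)\Prob(Z\le z)$. We use the following elementary fact. If an event $S$ satisfies $\Prob(S,X\le x)\le qx$ for all $x\ge0$, then
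\begin{equation}
\label{eq:fill}
\E[X;S]\ge\int_0^\infty(\Prob(S)-qx)_+\,dx=\frac{\Prob(S)^2}{2q}.
\end{equation}

\subsection{Uninformed routing}
Let agent $i$ receive traffic at rate $\lambda_i$. His priorities are independent of $X$, so his tasks have mean delay $1/(1/n-\lambda_i)$ whatever their importance. For finite cost, the numbers $1/n-\lambda_i$ must be positive. They sum to $\eps$, so $C\ge1/(2\eps)$. Uniform routing gives $C=n/(2\eps)$.

\subsection{Uninformed sharing: lower bound}
Let $p_k$ be the probability of using $k$ recipients. Given $X$ and $k$, the distribution function of $Z$ is $z^k$. Hence
\[
A(z)=\eps+(1-\eps)\sum_kp_kz^k\ge z^n .
\]
The system is symmetric. By \eqref{eq:twosided} and \eqref{eq:fill} with $q=1$, for all $k$ and $z$,
\[
C\ge c_n\E\big[X/A(Z)^2\big]\ge\frac{c_n\,p_k^2z^k}{2A(z)^2}.
\]
Put $b=2C/c_n$. Then $b\ge1$, because $C\ge1/2$, and $p_kz^{k/2}\le\sqrt b\,A(z)$. Summing over $k$ gives
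\begin{equation}
\label{eq:sqrt}
A(\sqrt z)\le(n+1)\sqrt b\,A(z),\qquad 0\le z\le1 .
\end{equation}
Choose $z_0$ with $\sum_kp_kz_0^k=\eps$, so that $A(z_0)\le2\eps$. Then
\[
\eps\le\sqrt{z_0}\sum_kp_kz_0^{k/2}\le2n\eps\sqrt{bz_0},
\]
so $z_0\ge1/(4n^2b)$. Applying \eqref{eq:sqrt} $j$ times, we obtain
\[
(4n^2b)^{-n/2^j}\le z_0^{n/2^j}\le A\big(z_0^{1/2^j}\big)\le2\eps\,(n+1)^jb^{j/2}.
\]
With the minimizing $j$ in \eqref{eq:phi}, this reads $b^{\phi(n)}\gtrsim1/\eps$. Hence $C\gtrsim\eps^{-\beta_n}$.

\subsection{Uninformed sharing: upper bound}
The function $\phi$ is strictly increasing, with $\phi(0)=0$. Its breakpoints are $1,2,4,\dots$, so it is affine between consecutive integers. For $x\ge1$ the minimum in \eqref{eq:phi} may be restricted to $j\ge1$, which gives $\phi(x)=\phi(x/2)+1/2$.

Now put $b=\eps^{-\beta_n}$ and $x_k=b^{\phi(k)-\phi(n)}$ for $0\le k\le n$. Thus $x_0=\eps$, $x_n=1$, and the stated rule uses the least $k\ge1$ with $X\le x_k$. For small $\eps$ we have $p_k\ge x_k/2$, and so
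\[
A(z)\ge\tfrac14\max_{0\le l\le n}x_lz^l .
\]
For $1\le k\le n$, take the geometric mean of the terms $l=\lfloor k/2\rfloor$ and $l=\lceil k/2\rceil$:
\[
A(z)\ge\tfrac14\,b^{\phi(k/2)-\phi(n)}z^{k/2}=\frac{x_kz^{k/2}}{4\sqrt b}.
\]
Use this for $z\ge\eps^2$, and use $A(z)\ge\eps$ otherwise. By \eqref{eq:twosided},
\[
C\le4n\sum_{k=1}^nx_k^2\int_0^1\frac{kz^{k-1}}{A(z)^2}\,dz
\le4n\sum_{k=1}^n\Big(1+16kb\int_{\eps^2}^1\frac{dz}{z}\Big)\lesssim b\log\frac1\eps .
\]

\subsection{Informed routing}
Let $R$ be the recipient, so that $Z=Y_R$. For finite cost, no agent can receive traffic at a rate above $1/n$. The numbers $1/n-\lambda\Prob(R=i,Y_i>z)$ are then nonnegative, and they sum to $A(z)$. By \eqref{eq:single}, a task with $Z=z$ has mean delay at least $1/(nA(z)^2)$.

Choose $z$ with $\Prob(Z\le z)=\eps$. Then $C\ge\E[X;Z\le z]/(4n\eps^2)$. The event $\{Z\le z\}$ contains $\{\max_iY_i\le z\}$, so $\E[X;Z\le z]\ge z^n/2$. It is contained in $\{\min_iY_i\le z\}$, which is independent of $X$ and has probability at most $nz$. So \eqref{eq:fill} gives $\E[X;Z\le z]\ge\eps^2/(2nz)$. Hence
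\[
C\gtrsim\max\{z^n/\eps^2,\ 1/z\}\ge(z^n/\eps^2)^{1/(n+1)}(1/z)^{n/(n+1)}=\eps^{-2/(n+1)} .
\]

For the upper bound, draw an agent $J$ uniformly. Route to $J$ if $X\le Y_J^{(n-1)/2}$, and otherwise to the most interested agent. Then
\[
\Prob(Z\le z)\ge\frac{2z^{(n+1)/2}}{n+1},\qquad \E[X;Z\in dz]\le\frac{n+1}2z^{n-1}dz .
\]
By symmetry and \eqref{eq:single}, a task with $Z=z$ has mean delay $n/A(z)^2$. Substituting $z=\eps^{2/(n+1)}w$, we get
\[
C\lesssim\int_0^1\frac{z^{n-1}\,dz}{(\eps+z^{(n+1)/2})^2}
\le\eps^{-2/(n+1)}\int_0^\infty\frac{w^{n-1}\,dw}{(1+w^{(n+1)/2})^2},
\]
and the last integral is finite.

\end{document}
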